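\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\qedbox}{\hfill$\Box$\medskip}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\allowdisplaybreaks

\begin{document}

\title{\bf The cost of approximate null controllability of quasilinear parabolic equations under multiplicative mobile controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiplicative control acts on the equation $y_t=(a(y)y_x)_x$ in $(0,1)$ through a mobile interval of length $l$. We ask how large it must be to bring the state within $\varepsilon$ of rest at time $T$. The diffusivity is $C^1$ and uniformly positive, and the initial datum is comparable to $x(1-x)$ but need not be small. If the interval may jump freely, the least supremum norm is $\lceil 1/l\rceil T^{-1}\log(1/\varepsilon)+O(1)$. If its speed is at most $V$, every accuracy can be reached if and only if $T\ge T_*=(1-l)/V$. For $NT_*<T<(N+1)T_*$, with an integer $N\ge1$, the cost is then asymptotic to $a(0)(Nl)^{-2}\log^2(1/\varepsilon)$. At $T=T_*$ the same law holds with $Nl$ replaced by $\min\{l,(\pi+2)a(0)/V\}$. We also treat supports with a minimal dwell time, and three regimes in which the speed grows with the amplitude.
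\end{abstract}

\noindent{\bf Keywords: Quasilinear parabolic equation, Multiplicative control, Mobile support, Control cost, Minimal time}

\section{Introduction and main results}

A multiplicative control confined to a fixed proper subinterval cannot make a positive solution of the heat equation arbitrarily small in a given time. Fern\'andez and Khapalov \cite{FK} proved that this obstruction disappears when the support is mobile: in one dimension, every nonnegative target can be approximated in any time. The first step of their construction damps the state by visiting finitely many windows which cover the domain. Li and Gao \cite{LG} treated a degenerate heat equation. Liu \cite{Liu} considered quasilinear equations, with smooth initial data that are small in terms of the prescribed accuracy. In \cite{FK,Liu} the support jumps instantaneously, and no rate is given for the size of the control.

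Quantitative questions have been studied for neighbouring problems. The cost of approximate controllability by additive controls was estimated in \cite{FZ}, and stabilization by one moving additive actuator was obtained in \cite{AKR}. Daners and Thornett \cite{DT} let a prescribed time-dependent absorbing potential tend to infinity. They showed that the limit evolution is nontrivial when suitable paths avoid the support of the potential. Tzou, Xie and Kolokolnikov \cite{TXK} used asymptotic expansions to compare mean capture times for static, oscillating and randomly moving point traps. Here we optimize over all admissible motions and compute the rate at which the final state tends to zero.

Let $T>0$, $l\in(0,1)$ and $Q_T=(0,1)\times(0,T)$. We consider the system of \cite{Liu},
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(a(y)y_x)_x=u(x,t)\,y\,\chi_{\omega(t)}(x)&\text{in }Q_T,\\[1mm]
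y(0,t)=y(1,t)=0&\text{in }(0,T),\\[1mm]
y(x,0)=y_0(x)&\text{in }(0,1),
\end{array}\right.
\end{equation}
where $\omega(t)=(r(t),r(t)+l)$. Both $u\in L^\infty(Q_T)$ and the path $r:[0,T]\to[0,1-l]$, including $r(0)$, are at our disposal. Throughout the paper we assume that
\begin{equation}\label{hyp}
a\in C^1(\mathbb R),\qquad \inf a>0,\qquad c_0\,x(1-x)\le y_0(x)\le C_0\,x(1-x)
\end{equation}
for some $c_0,C_0>0$. We write $\|\cdot\|$ for the norm of $L^2(0,1)$.

For a class $\mathcal R$ of paths, define the best decay exponent at amplitude $m$ and the cost of accuracy $\varepsilon$ by
\begin{align*}
D(m;\mathcal R)&=\sup\big\{-\log\|y(T)\|:\ \|u\|_{L^\infty}\le m,\ r\in\mathcal R\big\},\\
\mathcal C(\varepsilon;\mathcal R)&=\inf\big\{\|u\|_{L^\infty}:\ \|y(T)\|\le\varepsilon,\ r\in\mathcal R\big\}.
\end{align*}
We use three classes. The class $PC$ of \cite{FK,Liu} consists of the piecewise constant paths with finitely many jumps. In its subclass $PC_\tau$, every position is held for a time at least $\tau$. The class $\Lip_V$ consists of the paths with Lipschitz constant at most $V$. Put
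\[
a_0=a(0),\qquad \mu=\sqrt{m/a_0},\qquad M=\lceil 1/l\rceil,\qquad T_*=(1-l)/V .
\]
Since $D$ is nondecreasing in $m$, its asymptotics determine those of $\mathcal C$. In particular, for $\kappa>0$,
\begin{equation}\label{inv}
D\sim\kappa\mu\quad(m\to\infty)\qquad\Longrightarrow\qquad
\mathcal C\sim \frac{a_0}{\kappa^{2}}\log^2\frac1\varepsilon\quad(\varepsilon\to0).
\end{equation}

With free jumps, the leading term depends only on $T$ and on the covering number $M$.

\begin{theorem}\label{tA}
Assume \eqref{hyp}. As $m\to\infty$ and $\varepsilon\to0$,
\[
D(m;PC)=\frac{mT}{M}+O(1),\qquad \mathcal C(\varepsilon;PC)=\frac MT\log\frac1\varepsilon+O(1).
\]
The same holds for the class of all measurable paths.
\end{theorem}

A positive dwell time changes the order of the exponent.

\begin{theorem}\label{tB}
Assume \eqref{hyp}. Fix $\tau\in(0,T]$, and put $J=\lfloor T/\tau\rfloor-1$ and
\[
\kappa_J=\max\Big\{\sum_{i=1}^n\Big(l-\frac{1-l}{k_i}\Big):\ n\ge0,\ k_i\in\{1,2,\dots\},\ \sum_{i=1}^nk_i\le J\Big\}.
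\]
Then $D(m;PC_\tau)=\kappa_J\mu+o(\mu)$ as $m\to\infty$.
\end{theorem}

Here $\kappa_J>0$ exactly when $(J+1)l>1$. Each term corresponds to a sweep of the domain with steps of length $s=(1-l)/k_i$. Its contribution per jump is $s(l-s)/(1-l)$. Thus abutting windows contribute nothing at this scale, and an overlap of about one half is the most efficient.

The main result concerns supports of bounded speed.

\begin{theorem}\label{tC}
Assume \eqref{hyp}. Fix $V>0$, put $N=\lfloor T/T_*\rfloor$, and let $m\to\infty$.
\begin{enumerate}
\item[(i)] If $T<T_*$, then $D(m;\Lip_V)$ stays bounded. If $T\ge T_*$, it tends to infinity. Hence $y_0$ can be steered arbitrarily close to zero if and only if $T\ge T_*$.
\item[(ii)] If $N\ge1$, and either $T\ne NT_*$ or $lV\le(\pi+2)a_0$, then
\[
D(m;\Lip_V)\sim Nl\mu .
\]
\item[(iii)] If $T=T_*$, then
\[
D(m;\Lip_V)\sim\min\Big\{l,\ \frac{(\pi+2)a_0}{V}\Big\}\,\mu .
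\]
\end{enumerate}
In cases (ii) and (iii) the cost is given by \eqref{inv}.
\end{theorem}

Mass can survive a sweep in two ways. It can tunnel through the window, which reduces it by a factor of about $e^{-l\mu}$. It can also hide in the closing gap between the window and the boundary. A short pause at the boundary defeats the second mechanism, but at $T=T_*$ there is no time to pause. The number $\pi+2$ is the integral, over all widths, of the ground state energy of the rescaled gap.

The last theorem describes the transition between Theorems \ref{tC} and \ref{tA}.

\begin{theorem}\label{tD}
Assume \eqref{hyp}, and let $m\to\infty$ and $V=V(m)\to\infty$.
\begin{enumerate}
\item[(i)] If $V\le(1-l)\sqrt{a_0m/l}$, and $p>0$ solves $a_0p^2+Vp=m$, then
\[
D(m;\Lip_V)\sim G(m,V):=T\Big(\frac{1-l}{lVp}+\frac2m\Big)^{-1}.
\]
\item[(ii)] If $V/\sqrt m\to\infty$ and $V/m\to0$, then $D(m;\Lip_V)\sim mT/(\lfloor1/l\rfloor+1)$.
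\item[(iii)] If $V/m\to\infty$, then $D(m;\Lip_V)\sim mT/\lceil1/l\rceil$.
\end{enumerate}
\end{theorem}

The constants in (ii) and (iii) differ exactly when $1/l$ is an integer. To our knowledge, the four theorems are new even for the heat equation.

\begin{remark}\rm
Two sharp constants are left open. One is for $T=NT_*$ with $N\ge2$ and $lV>(\pi+2)a_0$. The other is for $V$ in the gaps between the ranges of Theorem \ref{tD}. We do not treat nonzero targets or data violating \eqref{hyp}. The abstract of \cite{Liu} speaks of reaching rest exactly, whereas its main theorem is approximate. Since $D$ is finite, no bounded control gives $y(T)=0$ under \eqref{hyp}, in agreement with the strong maximum principle. We use no result of \cite{Liu}.
\end{remark}

The proofs adapt two classical tools. Lower bounds for the state come from Nash's logarithmic functional \cite{Na}, which leads to an action of the kind familiar from large deviations. Upper bounds come from exponential weights, as in the work of Aronson \cite{Ar} and Agmon \cite{Ag}. The task is to make the two bounds match, uniformly over all paths and for large solutions of the nonlinear equation.

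Section \ref{s2} contains the lower bounds, and Section \ref{s3} constructs the controls. Theorems \ref{tA} and \ref{tB} are proved in Section \ref{s4}, and Theorems \ref{tC} and \ref{tD} in Section \ref{s5}.

\section{Lower bounds for the final state and noncontrollability}\label{s2}

The time change $t\mapsto a_0t$ replaces $(a,m,V,T,\tau)$ by $(a/a_0,m/a_0,V/a_0,a_0T,a_0\tau)$ and leaves all statements unchanged. From now on we therefore take
\[
a(0)=1,\qquad m=\mu^2 .
\]
We write $\chi=\chi_{\omega(t)}(x)$. Constants $C$ may depend on $a,y_0,l,T$, but never on $m$ or $r$. They depend on $V$ or $\tau$ only where these are said to be fixed.

Solutions are understood in the class
\[
\mathcal W=L^\infty(Q_T)\cap L^2(0,T;H^1_0(0,1))\cap H^1(0,T;H^{-1}(0,1)).
\]
Their existence is a standard consequence of the linear theory \cite[Ch.~III]{LSU}, the bound $|y|\le\|y_0\|_{L^\infty}e^{T\|u\|_{L^\infty}}$ and Schauder's theorem. Uniqueness follows from the next lemma, which is also standard.

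\begin{lemma}[Comparison]\label{comp}
Let $c\in L^\infty(Q_T)$. Let $z,y\in\mathcal W$ be a weak subsolution and a weak supersolution, respectively, of $y_t-(a(y)y_x)_x=cy$. If $z(0)\le y(0)$, then $z\le y$.
\end{lemma}

\emph{Proof of Lemma \ref{comp}.} Put $w=z-y$ and test the difference of the two inequalities with $\min\{w^+/\delta,1\}$. The diffusion term is
\[
\frac1\delta\iint_{\{0<w<\delta\}}\big(a(z)w_x+(a(z)-a(y))y_x\big)w_x\ \ge\ -\mathrm{const}\iint_{\{0<w<\delta\}}|y_xw_x|,
\]
and the last integral tends to zero with $\delta$. Hence $\int w^+(t)\le\|c\|_{L^\infty}\int_0^t\!\int w^+$, and $w^+=0$. \qedbox

Thus $y\ge0$, and for a given path the choice $u\equiv-m$ gives the smallest solution among all $|u|\le m$. In the sequel $u\equiv-m$. Let $A(s)=\int_0^sa$. For large $C$, the function $A^{-1}(C\min\{x,1-x\})$ is a stationary supersolution lying above $y_0$. Therefore
\begin{equation}\label{bd}
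0\le y(x,t)\le C_1\min\{x,1-x\},
\end{equation}
with $C_1$ independent of $m$ and $r$.

\begin{lemma}\label{log}
Let $r$ be measurable. Let $\phi\ge0$ be Lipschitz on $\overline{Q_T}$, vanish at $x=0,1$, and satisfy $\|\phi(t)\|=1$ for all $t$. Suppose that $\partial_t\int_0^x\phi^2=-v\phi^2$ with $v\in L^\infty(Q_T)$, and put $\Lambda=\max\phi^2$. Then, for every $\eta>0$,
\[
-\log\|y(T)\|\le(1+\eta)\iint_{Q_T}\Big(\frac{|v|\phi}2+|\phi_x|\Big)^2+m\iint_{Q_T}\chi\phi^2+3\log\Lambda+C_\eta .
\]
\end{lemma}

\emph{Proof of Lemma \ref{log}.} Choose $\nu\in(0,c_0]$ such that $(1+\eta)^{-1}\le a\le1+\eta$ on $[0,\nu]$. Let $z$ be the solution with initial datum $\nu x(1-x)$. By comparison and the maximum principle, $0\le z\le\min\{y,\nu\}$. Put $\theta=\log(z+\delta)$ with $\delta>0$. Testing the equation of $z$ with $\phi^2/(z+\delta)$ gives
\begin{align*}
\frac d{dt}\int_0^1\phi^2\theta
&=\int_0^1\Big[a(z)(\phi\theta_x)^2+\big(v\phi-2a(z)\phi_x\big)\phi\theta_x-m\chi\phi^2\frac z{z+\delta}\Big]\\
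&\ge-\int_0^1\Big[\frac{(v\phi-2a(z)\phi_x)^2}{4a(z)}+m\chi\phi^2\Big].
\end{align*}
The fraction in the last line is at most $(1+\eta)(|v|\phi/2+|\phi_x|)^2$.

The function $\phi^2(\cdot,t)$ is a probability density bounded by $\Lambda\ge1$. Hence $-\int\phi^2\log x\le1+\log\Lambda$, and likewise for $1-x$. This and Jensen's inequality give
\[
\int_0^1\phi^2\theta\Big|_{t=0}\ge\log\nu-2-2\log\Lambda,\qquad
\int_0^1\phi^2\theta\Big|_{t=T}\le\log\big(\Lambda^{1/2}\|y(T)\|+\delta\big).
\]
Integrate in time and let $\delta\to0$. \qedbox

Let $0<d<(1-l)/4$, and set
\[
I=[2d,\,1-l-2d],\qquad L=|I|=1-l-4d .
\]
By a \emph{curve} we mean a Lipschitz map $\gamma:[0,T]\to[d,1-d]$. It is \emph{exposed} at time $t$ if $r(t)-d<\gamma(t)<r(t)+l+d$. Its \emph{action} is
\[
\cA(\gamma)=m\,\big|\{t:\gamma\text{ is exposed at time }t\}\big|+\frac14\int_0^T\gamma'^2 .
\]
The constant curve $d$ is exposed only when $r<2d$. The constant curve $1-d$ is exposed only when $r>1-l-2d$.

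\begin{corollary}\label{curve}
For every curve $\gamma$ and every $\eta>0$,
\[
-\log\|y(T)\|\le\cA(\gamma)+\frac\eta4\int_0^T\gamma'^2+C_\eta d^{-2}\le(1+\eta)\cA(\gamma)+C_\eta d^{-2}.
\]
\end{corollary}

\emph{Proof of Corollary \ref{curve}.} Take $\phi=d^{-1/2}\cos\big(\pi(x-\gamma(t))/(2d)\big)$ for $|x-\gamma(t)|<d$, and $\phi=0$ elsewhere. Then $v=\gamma'$, $\Lambda=1/d$ and $\|\phi_x\|^2=\pi^2/(4d^2)$. Moreover, $\chi\phi=0$ unless $\gamma$ is exposed. Apply Lemma \ref{log}, with a smaller $\eta$, and Young's inequality. \qedbox

Let $r\in\Lip_V$, and let $Z=[b,b']\subset I$ have length $\ell>0$. A \emph{passage} of $Z$ is a time interval $(t,t')$ on which $b<r<b'$ and for which $\{r(t),r(t')\}=\{b,b'\}$. Passages are disjoint, and each lasts at least $\ell/V$. Denote their number by $\cN(Z)$, and put $\cT(Z)=|\{t:b<r(t)<b'\}|$. On each component of the remaining set of times, either $r<b'$ throughout (a \emph{low phase}) or $r>b$ throughout (a \emph{high phase}). If both hold, there is no passage and we choose either label. Every passage joins phases of opposite types.

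\begin{lemma}\label{zone}
In this situation there is a curve $\gamma$ with
\[
\cA(\gamma)\le m\cT(Z)+\cN(Z)\frac{V(l+2d-\ell)^2}{4\ell}.
\]
\end{lemma}

\emph{Proof of Lemma \ref{zone}.} Let $\gamma=b+l+d$ in low phases and $\gamma=b'-d$ in high phases. During the first $\ell/V$ units of time of each passage, let it move at constant speed from one value to the other. This curve can be exposed only when $b<r<b'$. \qedbox

\begin{proposition}\label{low}
(i) For every measurable path, $-\log\|y(T)\|\le mT/M+C$.

(ii) Fix $V$ and let $N=\lfloor T/T_*\rfloor$. Then $\limsup_{m\to\infty}D(m;\Lip_V)/\mu\le Nl$. If $N=0$, then $D(m;\Lip_V)\le C$.
\end{proposition}

\emph{Proof of Proposition \ref{low}.} (i) Since $(M-1)l<1$, we can fix $d$ with $(M-1)(l+2d)\le1-2d$. At any time, at most one of the $M$ constant curves $d+j(l+2d)$, $0\le j<M$, is exposed. One of them therefore has action at most $mT/M$. Apply the first inequality of Corollary \ref{curve}.

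(ii) Take $d$ so small that $VT<(N+1)L$. Then $I$ has at most $N$ passages. Put $\gamma=r+\xi$, where $\xi=l+d$ in low phases and $\xi=-d$ in high phases. At the start of each passage, let $\xi$ run from one value to the other at speed $2\mu$. This takes time $\sigma=(l+2d)/(2\mu)$, which is less than $L/V$ for large $m$. Then $\gamma$ takes values in $[d,1-d]$ and is exposed only during these runs. Hence
\[
\cA(\gamma)\le N\sigma\Big(m+\frac{(2\mu+V)^2}4\Big)+\frac{V^2T}4\le N(l+2d)\mu+C .
\]
For $N=0$, Corollary \ref{curve} gives a bound independent of $m$. In general, apply the corollary, let $m\to\infty$, and then let $d,\eta\to0$. \qedbox

\section{Approximate null controllability by sweeping controls}\label{s3}

For large data, a direct weighted $L^2$ estimate involves the supremum of $a(y)$ in place of $a(0)$. We avoid this loss by using a more convex function of $y$. Choose $K>0$ such that $(1+Ks)^{-1}\le a(s)\le1+Ks$ on $[0,C_1]$, and put $H(s)=\int_0^s\sigma e^{K\sigma}d\sigma$. Since $H''=(1+Ks)e^{Ks}$, we have on $[0,C_1]$
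\begin{equation}\label{H}
s^2\le2H\le sH'=s^2e^{Ks},\qquad \frac{aH'^2}{H''}\le sH',\qquad aH''\ge1 .
\end{equation}

\begin{lemma}\label{wt}
If $S(x,t)$ is Lipschitz, then $\frac d{dt}\int_0^1e^{2S}H(y)=\int_0^1e^{2S}W$, where
\[
W=2S_tH(y)-a(y)H''(y)y_x^2-2a(y)S_xH'(y)y_x-m\chi yH'(y).
\]
Moreover, $W\le0$ at almost every point at which
\begin{equation}\label{eik}
S_t\ge0\quad\text{and}\quad S_t+S_x^2\le m\chi .
\end{equation}
\end{lemma}

\emph{Proof of Lemma \ref{wt}.} Test the equation with $e^{2S}H'(y)$ to get the identity. Completing the square, the two terms containing $y_x$ add up to at most $S_x^2\,aH'^2/H''$. By \eqref{H}, $W\le(S_t+S_x^2-m\chi)\,yH'(y)$ wherever $S_t\ge0$. \qedbox

A \emph{sweep} is a piece of path leading from one end of $[0,1-l]$ to the other. We say that it has \emph{gain} $h$ if $\int H(y)$ is multiplied by at most $e^{-2h}$ along it. This holds if some Lipschitz weight $S$ passes from the constant $0$ to the constant $h$ and satisfies $\int e^{2S}W\le0$ at almost every time.

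The choice $S=0$ shows that $\int H(y)$ never increases. Our estimates are invariant under time translation and under $x\mapsto1-x$, so sweeps can be performed alternately in the two directions. If a path contains successive sweeps with gains $h_1,\dots,h_n$, then
\begin{equation}\label{sum}
-\log\|y(T)\|\ge h_1+\dots+h_n-C .
\end{equation}

Below, $\med$ denotes the median of three numbers. The median of three Lipschitz functions has, almost everywhere, the derivatives of a function with which it coincides.

\begin{lemma}\label{sweep}
(a) Let $p>0$ solve $p^2+Vp=m$. The sweep which rests at $r=0$ for a time $lp/m$, moves to $r=1-l$ at speed $V$, and rests there for a time $lp/m$, has gain $lp$.

(b) Let $k\ge1$ be an integer with $s=(1-l)/k<l$, and put $h=\mu(l-s)$. Every nondecreasing sweep which holds each of the positions $0,s,\dots,ks$ for a time at least $h/m$ has gain $h$.
\end{lemma}

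\emph{Proof of Lemma \ref{sweep}.} (a) Put $h=lp$ and $P=T_*+2h/m$. For $0\le t\le P$ take
\[
S=\med\big(\beta(t),\ p(r(t)+l-x),\ \alpha(t)\big),\qquad \alpha(t)=\min\{mt,h\},\quad\beta(t)=h-\alpha(P-t).
\]
Then $0\le\beta\le\alpha\le h$, $S(\cdot,0)=0$ and $S(\cdot,P)=h$. We check \eqref{eik}.
\begin{itemize}
\item Where $\beta<S<\alpha$, we have $x\in\omega(t)$, $S_t\ge0$ and $S_t+S_x^2\le pV+p^2=m$.
\item Where $S=\alpha$ and $\alpha'=m$, we have $r=0$ and $p(l-x)\ge\alpha>0$, so $x\in\omega(t)$.
\item Where $S=\beta$ and $\beta'=m$, we have $r=1-l$ and $p(1-x)\le\beta<h$, so $x\in\omega(t)$.
\end{itemize}
Almost everywhere else, $S_t=S_x=0$.

(b) Put $S_{-1}=0$, $S_k=h$, and $S_i(x)=\med(0,\mu(is+l-x),h)$ for $0\le i<k$. For these $i$, the slope $S_i'$ equals $-\mu$ on $((i+1)s,\,is+l)$ and vanishes elsewhere. This interval lies in $\omega(t)$ whenever $is\le r(t)\le(i+1)s$. Furthermore, for $0\le i\le k$ we have $S_{i-1}\le S_i$, with equality outside $(is,is+l)$.

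Let $t_i$ be the time at which the path reaches $is$. On $[t_i,t_i+h/m]$ take $S=\med(S_{i-1},m(t-t_i),S_i)$, and afterwards keep $S=S_i$ until the next position is reached. This weight is Lipschitz, passes from $0$ to $h$, and satisfies \eqref{eik}. \qedbox

Our third construction imitates $M$ static windows by switching rapidly among them. This relaxation idea is classical; see \cite{AKR} for additive actuators.

\begin{lemma}\label{fast}
For every $\sigma\in(0,1]$,
\[
D(m;\Lip_V)\ge m\sigma\Big\lfloor\frac T{M\sigma+2T_*}\Big\rfloor-Cm^2\sigma-C .
\]
The same inequality holds for $D(m;PC)$, with $T_*$ replaced by $0$.
\end{lemma}

\emph{Proof of Lemma \ref{fast}.} Visit the positions $r_i=\min\{(i-1)l,1-l\}$, $1\le i\le M$, in cyclic order, and hold each for a time $\sigma$. Move between them at speed $V$ or by jumps. A cycle lasts $M\sigma+2T_*$ or $M\sigma$, respectively.

Let $\chi_i$ be the characteristic function of $((i-1)l,\min\{il,1\})\subset(r_i,r_i+l)$. Choose a nonnegative Lipschitz partition of unity $(\zeta_i)$ with $\|\zeta_i-\chi_i\|_{L^1}\le C\sqrt\sigma$ and $|\zeta_i'|\le C/\sqrt\sigma$. Let $t_i(t)$ be the total time for which $r_i$ has been held before $t$, and put $S=m\sum_it_i(t)\zeta_i(x)$. The $t_i$ differ from each other by at most $\sigma$, and $\sum_i\zeta_i'=0$. Therefore
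\[
|S_x|\le Cm\sqrt\sigma,\qquad \int_0^1(S_t-m\chi)^+\le Cm\sqrt\sigma .
\]
For $w=e^Sy$, the inequality $\|w\|_{L^\infty}^2\le2\|w\|\|w_x\|$ and Young's inequality give
\[
\frac12\frac d{dt}\|w\|^2=\int_0^1\Big[\big(S_t-m\chi+a(y)S_x^2\big)w^2-a(y)w_x^2\Big]\le Cm^2\sigma\|w\|^2 .
\]
Finally, $S(\cdot,0)=0$, and $S(\cdot,T)$ is at least $m\sigma$ times the number of completed cycles. Gronwall's inequality concludes the proof. \qedbox

\section{Cost of controls with piecewise constant support}\label{s4}

\emph{Proof of Theorem \ref{tA}.} Letting $\sigma\to0$ in Lemma \ref{fast} gives $D(m;PC)\ge mT/M-C$. Proposition \ref{low}(i) gives the opposite bound for all measurable paths. The formula for $\mathcal C$ follows by inversion. \qedbox

\emph{Proof of Theorem \ref{tB}.} Here $\tau$ is fixed.

\emph{Step 1.} Take a maximizing family $k_1,\dots,k_n$ all of whose terms are positive. Perform the corresponding sweeps of Lemma \ref{sweep}(b) by jumps, holding each position for a time $\tau$ and the last one until $T$. Consecutive sweeps share an end position, so we use $1+\sum k_i\le T/\tau$ positions. For large $m$, each sweep needs less than $\tau/2$ at each position. Hence \eqref{sum} gives $D(m;PC_\tau)\ge\kappa_J\mu-C$.

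\emph{Step 2.} Let $r\in PC_\tau$, so that $r$ has at most $J$ jumps. Call a position low or high if it lies strictly below or above $I$. A passage now means a block of consecutive jumps which leads from a low to a high position, or conversely, with all intermediate positions in $I$. Passages alternate in direction and have no jumps in common. A passage with $k$ jumps contains a jump in its own direction of length at least $L/k$. Mark one such jump in each passage.

If there is no passage, one of the constant curves $d$, $1-d$ has zero action. Otherwise the marked jumps cut $[0,T]$ into intervals. On an interval which follows an upward marked jump or precedes a downward one, no position is low. There $\gamma=d$ is not exposed. On the other intervals $\gamma=1-d$ is not exposed.

We join these values near each marked jump. By symmetry, consider an upward one at time $t_0$, from $r^-$ to $r^+=r^-+s$. Note that $r^-\le1-l-2d$ and $r^+\ge2d$.
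\begin{itemize}
\item During $[t_0-\tau/2,t_0-\tau/4]$, move $\gamma$ linearly from $1-d$ to $r^-+l+d$.
\item If $s<l+2d$, run from there to $r^+-d$ at speed $2\mu$, starting at $t_0$. For large $m$ this takes less than $\tau/4$. If $s\ge l+2d$, stay in place.
\item During $[t_0+\tau/4,t_0+\tau/2]$, move linearly to $d$.
\end{itemize}
The curve is exposed only during the run. A passage with $k$ jumps thus contributes at most
\[
\mu(l+2d-s)^++C\le\mu\Big(l-\frac{1-l}k\Big)^++6d\mu+C
\]
to the action. Summing, $\cA(\gamma)\le(\kappa_J+6dJ)\mu+C$. Apply Corollary \ref{curve}, let $m\to\infty$, and then let $d,\eta\to0$. \qedbox

\section{Cost of controls with a support of bounded speed}\label{s5}

A gap of width $s/\mu$ between the boundary and the window is described by the ground state energy
\[
f(s)=\inf\Big\{\int_0^\infty\psi'^2+\int_s^\infty\psi^2:\ \psi\in H^1_0(0,\infty),\ \int_0^\infty\psi^2=1\Big\}.
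\]
This is the textbook square well with one hard wall. Matching $\sin k\xi$ with a multiple of $e^{-\sqrt{1-k^2}\,\xi}$ at $\xi=s$ gives $f=1$ on $[0,\pi/2]$, and $f(s)=k^2$ for $s=(\pi-\arcsin k)/k$, $0<k<1$. Thus $f$ is positive, continuous and nonincreasing, and
\begin{equation}\label{pi}
\int_0^\infty f(s)\,ds=\int_0^1\frac{\pi-\arcsin k}{k}\,2k\,dk=\pi+2 .
\end{equation}

The next two propositions handle the critical times.

\begin{proposition}\label{nonstop}
Fix $V>0$ and $0<\kappa<\min\{l,(\pi+2)/V\}$. For large $m$, the sweep $r(t)=Vt$, $0\le t\le T_*$, has gain $\kappa\mu$.
\end{proposition}

\emph{Proof of Proposition \ref{nonstop}.} By \eqref{pi}, there are $\theta\in(0,1)$ and $R>0$ with $\theta\int_0^Rf>\kappa V$. Fix $d>0$ with $\kappa<l-4d$ and $\theta e^{KC_1d}<1$. Put $h=\kappa\mu$, and let $p>0$ solve $p^2+Vp=m$. Define
\begin{gather*}
\alpha(t)=\min\Big\{h,\ \theta m\int_0^tf(\mu Vs)\,ds\Big\},\qquad\beta(t)=h-\alpha(T_*-t),\\
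S=\med\big(\beta(t),\ p(r(t)+l-2d-x),\ \alpha(t)\big).
\end{gather*}
Then $\alpha=h$ as soon as $r\ge R/\mu$. Since $p/\mu\to1$, for large $m$ we have $h<p(l-4d)$ and $R/\mu<\frac12\min\{d,1-l\}$. In particular $\beta\le\alpha$, and $S$ passes from $0$ to $h$.

The sloping part of $S$ lies in $(r+2d,r+l-2d)\subset\omega(t)$, and \eqref{eik} holds there. While $\alpha'>0$, we have $r<d/2$ and $\alpha'\le m$. The set $\{S=\alpha\}$ then contains $(0,d)$, and its remaining part lies in $\omega(t)$. Symmetric statements hold while $\beta'>0$. Hence \eqref{eik} can fail only on $(0,d)$ while $\alpha'>0$, and on $(1-d,1)$ while $\beta'>0$.

In the first case $S$ does not depend on $x\in(0,d)$, and \eqref{H} and \eqref{bd} give
\begin{equation}\label{W}
\int_0^dW\le\theta e^{KC_1d}\,mf(\mu r)\int_0^dy^2-\int_0^d\big(y_x^2+m\chi y^2\big).
\end{equation}
Take smooth functions $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$, $\zeta_1=1$ on $[0,d/2]$ and $\zeta_1(d)=0$. We use the standard localization identity
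\[
(\zeta_1y)_x^2+(\zeta_2y)_x^2=y_x^2+(\zeta_1'^2+\zeta_2'^2)y^2 .
\]
On $(0,d)$, the function $\chi$ is the characteristic function of $\{x>r\}$. Apply the definition of $f$, rescaled by $\mu$, to $\zeta_1y$ extended by zero. On the support of $\zeta_2$ use $\chi=1\ge f$. We obtain
\[
\int_0^d\big(y_x^2+m\chi y^2\big)\ge\big(mf(\mu r)-Cd^{-2}\big)\int_0^dy^2 .
\]
Since $f(\mu r)\ge f(R)>0$, the right-hand side of \eqref{W} is nonpositive for large $m$. The interval $(1-d,1)$ is treated in the same way, because there $S_t=\beta'=\theta mf(\mu(1-l-r))$. Thus $\int_0^1e^{2S}W\le0$ at almost every time. \qedbox

\begin{proposition}\label{hide}
Fix $V>0$ and let $T=T_*$. Then $\limsup_{m\to\infty}D(m;\Lip_V)/\mu\le(\pi+2)/V$.
\end{proposition}

\emph{Proof of Proposition \ref{hide}.}

\emph{Step 1.} We show that the window spends little time near one of the two ends. Let $r\in\Lip_V$ and $b=(1-l)/2=VT/2$. After a reflection, we may assume that $|\{r\ge b\}|\ge T/2$. Let $0<s\le b$. If $r$ takes a value below $s$, it spends a time at least $(b-s)/V$ in $[s,b)$. In every case, therefore,
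\begin{equation}\label{occ}
|\{r<s\}|\le\frac T2-\frac{b-s}V=\frac sV .
\end{equation}

\emph{Step 2.} Fix $R\ge1$. For $s\ge0$, let $f_R(s)$ be the first Dirichlet eigenvalue of $-\partial_\xi^2+\chi_{\{\xi>s\}}$ on $(0,\max\{R,s\})$. Let $\psi_s$ be the positive $L^2$-normalized eigenfunction, extended by zero. The function $f_R$ is continuous and nonincreasing, $f_R(s)\le\min\{1+\pi^2,\pi^2/s^2\}$, and $f_R\to f$ pointwise as $R\to\infty$. By dominated convergence, $\int_0^\infty f_R\to\pi+2$. We claim that
\begin{equation}\label{flux}
\Big|\partial_s\int_0^\xi\psi_s^2\Big|\le C_R\,\psi_s(\xi)^2 .
\end{equation}

For $s\ge R$, the $\psi_s$ are dilations of one sine function, and the left-hand side equals $(\xi/s)\psi_s(\xi)^2$ on $(0,s)$.

For $0\le s\le R$, the $\psi_s$ are uniformly bounded, so $f_R$ is Lipschitz by the Rayleigh principle. The potential is a Lipschitz function of $s$ with values in $L^1(0,R)$. Gronwall's inequality for the Cauchy problem at $\xi=0$, followed by normalization, shows that $s\mapsto\psi_s$ is Lipschitz into $C^1[0,R]$. Hence $|\partial_s\psi_s|\le C_R\,\xi(R-\xi)$. By compactness of $[0,R]$, the function $\psi_s$ is comparable to $\xi(R-\xi)$, uniformly in $s$. Since $\int_0^R\partial_s(\psi_s^2)=0$, we may integrate from the nearer endpoint. This bounds the left-hand side of \eqref{flux} by $C_R\,\xi^3(R-\xi)^3$ and proves the claim.

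\emph{Step 3.} For $\mu>R$, apply Lemma \ref{log} to $\phi(x,t)=\sqrt\mu\,\psi_{\mu r(t)}(\mu x)$. We have $\Lambda\le C_R\mu$, and \eqref{flux} gives $|v|\le C_RV$. Since $\omega(t)\subset\{x>r(t)\}$, we also have $\int_0^1(\phi_x^2+m\chi\phi^2)\le mf_R(\mu r)$. Young's inequality yields
\[
-\log\|y(T)\|\le(1+\eta)^2\,m\int_0^Tf_R(\mu r(t))\,dt+3\log\mu+C_{\eta,R}.
\]
By \eqref{occ}, the monotonicity of $f_R$ and the layer cake formula,
\[
m\int_0^Tf_R(\mu r(t))\,dt\le mTf_R(\mu b)+\frac mV\int_0^bf_R(\mu s)\,ds\le\frac{\pi^2T}{b^2}+\frac\mu V\int_0^\infty f_R .
\]
These bounds are uniform in $r$. Let $m\to\infty$, then $R\to\infty$ and $\eta\to0$. \qedbox

We can now prove the main result.

\medskip
\emph{Proof of Theorem \ref{tC}.} Proposition \ref{low}(ii) gives the boundedness in (i), and $\limsup D/\mu\le Nl$ for every $T$. Let $N\ge1$. By \eqref{sum}, $N$ sweeps from Proposition \ref{nonstop} give
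\[
\liminf_{m\to\infty}D(m;\Lip_V)/\mu\ge N\min\{l,(\pi+2)/V\}.
\]
This completes (i) and proves (ii) when $lV\le\pi+2$. Together with Proposition \ref{hide}, it proves (iii).

Finally, let $T>NT_*$. Since $p/m\to0$, for large $m$ there is time for $N$ sweeps from Lemma \ref{sweep}(a). Hence $D\ge Nlp-C$. As $p/\mu\to1$, this completes (ii). \qedbox

\emph{Proof of Theorem \ref{tD}.} In this proof, constants do not depend on $V$.

\emph{Step 1: a lower bound for $D$.} The sweep of Lemma \ref{sweep}(a) lasts $P=T_*+2lp/m\to0$, and $G=lpT/P$. Also $G\to\infty$, because $Vp\ge\min\{m/2,V\sqrt{m/2}\}$. Repeating this sweep, we get
\begin{equation}\label{G}
D(m;\Lip_V)\ge lp\lfloor T/P\rfloor-C=(1-o(1))\,G .
\end{equation}

\emph{Step 2: the upper bound in (i).} Put $q=p^2/m\in(0,1)$. Then $Vp=m(1-q)$ and $V/\sqrt m=(1-q)/\sqrt q$, so the hypothesis means $q\ge l$. Replacing $m$ by $(1+\eta)m$ does not decrease $D$, multiplies $G$ by at most $1+\eta$, and makes $q-l$ bounded below by a positive constant. We may therefore assume that $q\ge(l+2d)/(1-2d)$ for all sufficiently small $d$, independently of $m$. Set
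\[
\ell=\frac{(l+2d)V}{V+2p}=(l+2d)\frac{1-q}{1+q},\qquad X=\frac L{(1+q)\ell}=\frac{Lm}{(l+2d)Vp}.
\]
The assumption on $q$ is equivalent to $qX\ge1$. Hence there is an integer $n\in[X,(1+q)X]$. Divide $I$ into $n$ equal cells. Their length is $(1+\theta)\ell$ for some $\theta\in[0,q]$.

Fix $r\in\Lip_V$, and let $\cA_*$ be the infimum of the action over all curves. In a cell $E$, let $Z$ and $Z'$ be the subintervals of length $\ell$ at its two ends, named so that $\cN(Z)\le\cN(Z')$. Put $t_Z=\cN(Z)\ell/V$, so that $t_Z\le\cT(Z)$. The interval $E\setminus Z$ has length $\theta\ell$ and lies in $Z'$. Every passage of $Z'$ crosses it, and therefore
\[
\cT(E)\ge\cT(Z)+\theta t_Z\ge(1+\theta)t_Z .
\]
Since $l+2d-\ell=2p\ell/V$, Lemma \ref{zone} gives
\[
\frac{\cA_*}m\le\cT(Z)+qt_Z\le\cT(E)+(q-\theta)t_Z\le\frac{1+q}{1+\theta}\,\cT(E).
\]
We sum over the cells and use $n(1+\theta)/(1+q)=X$. It follows that $r$ spends a time at least $X\cA_*/m$ in $I$. The constant curves $d$ and $1-d$ show that it spends at least $\cA_*/m$ on each side of $I$. Thus $T\ge(X+2)\cA_*/m$, that is,
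\[
\cA_*\le T\Big(\frac{1-l-4d}{(l+2d)Vp}+\frac2m\Big)^{-1}\le(1+Cd)\,G
\]
for small $d$. Apply Corollary \ref{curve}, use $G\to\infty$, and let $d,\eta\to0$. With \eqref{G}, this proves (i).

\emph{Step 3: proof of (ii).} Suppose first that $1/l$ is not an integer, so that $\lfloor1/l\rfloor+1=M$. The upper bound is Proposition \ref{low}(i). Lemma \ref{sweep}(b) applies with $k=M-1$, and its gain $h$ is a fixed positive multiple of $\mu$. If the window moves at speed $V$ between the positions, this sweep lasts $Mh/m+T_*=(1+o(1))Mh/m$, which tends to zero. Repeating it gives $D\ge(1-o(1))mT/M$.

Now let $l=1/M$. Since $q\to0$, we have $Vp\sim m$ and $G\sim mT/(M+1)$. So \eqref{G} is the required lower bound. For the upper bound take $d=V^{-1/2}$, and divide $I$ into $M-1$ cells $Z$ of length $\ell=l-4d/(M-1)$. We have $\cN(Z)\le VT/\ell$ and $l+2d-\ell\le6d$. Lemma \ref{zone} thus gives, for each cell, a curve of action at most $m\cT(Z)+CV$.

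The interiors of the cells and the two components of $[0,1-l]\setminus I$ are $M+1$ disjoint sets. The path spends a time at most $T/(M+1)$ in one of them. Use the corresponding curve, which for the two outer sets is constant. The first inequality of Corollary \ref{curve}, with $\eta=1$, gives
\[
D(m;\Lip_V)\le\frac{mT}{M+1}+CV ,
\]
because both $\int\gamma'^2$ and $d^{-2}$ are $O(V)$. Since $V=o(m)$, this proves (ii).

\emph{Step 4: proof of (iii).} Take $\sigma=(mV)^{-1/2}$ in Lemma \ref{fast}. Then $m\sigma\to0$ and $T_*/\sigma\to0$, so $D\ge(1-o(1))mT/M$. Proposition \ref{low}(i) gives the opposite inequality. \qedbox

\begin{thebibliography}{99}

\bibitem{Ag} S. Agmon, {\it Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Math. Notes 29, Princeton University Press, Princeton, NJ, 1982.

\bibitem{Ar} D. G. Aronson, {\it Bounds for the fundamental solution of a parabolic equation}, Bull. Amer. Math. Soc. 73 (1967) 890--896.

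\bibitem{AKR} B. Azmi, K. Kunisch, S. S. Rodrigues, {\it Stabilization of nonautonomous parabolic equations by a single moving actuator}, arXiv:2011.13546.

\bibitem{DT} D. Daners, C. Thornett, {\it Periodic-parabolic eigenvalue problems with a large parameter and degeneration}, J. Differential Equations 261 (2016) 273--295.

\bibitem{FK} L. A. Fern\'andez, A. Y. Khapalov, {\it Controllability properties for the one-dimensional heat equation under multiplicative or nonnegative additive controls with local mobile support}, ESAIM Control Optim. Calc. Var. 18 (2012) 1207--1224.

\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, {\it The cost of approximate controllability for heat equations: the linear case}, Adv. Differential Equations 5 (2000) 465--514.

\bibitem{LSU} O. A. Lady\v{z}enskaja, V. A. Solonnikov, N. N. Ural'ceva, {\it Linear and Quasilinear Equations of Parabolic Type}, Transl. Math. Monogr. 23, AMS, Providence, RI, 1968.

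\bibitem{LG} L. Li, H. Gao, {\it Approximate controllability for degenerate heat equation with bilinear control}, J. Syst. Sci. Complex. 34 (2021) 537--551.

\bibitem{Liu} L. Liu, {\it Controllability of quasilinear parabolic equations under multiplicative mobile controls}, arXiv:2605.09447.

\bibitem{Na} J. Nash, {\it Continuity of solutions of parabolic and elliptic equations}, Amer. J. Math. 80 (1958) 931--954.

\bibitem{TXK} J. C. Tzou, S. Xie, T. Kolokolnikov, {\it Drunken robber, tipsy cop: First passage times, mobile traps, and Hopf bifurcations}, arXiv:1410.1391.

\end{thebibliography}
\end{document}
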